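\documentclass[11pt,twoside,reqno]{amsart}
\usepackage{times,amssymb,amsmath,enumerate,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

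\begin{document}
\title[On the limits of second-order KKT conditions]{Everywhere disconnected
second-order subdifferentials and the limits of Karush--Kuhn--Tucker conditions
for $C^{1,1}$ vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known second-order Karush--Kuhn--Tucker conditions for $C^{1,1}$ vector
optimization problems use the largest and the smallest value of $\ip{z}{u}$ over
the limiting second-order subdifferential in a direction $u$. We study how far
the nonconvexity of this set allows these coefficients to be improved in
dimension $n\ge2$. We first find the best coefficients determined by the sets of
these values for $u$ and $-u$. They differ from the known ones only on countably
many Lipschitz hypersurfaces. Our main result is a construction. For every
compact connected set $\cK$ of symmetric matrices and every $\varepsilon>0$, we
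build a family of $C^{1,1}$ functions with a common limiting second-order
subdifferential. At every point and in every unit direction $u$, it is
$\varepsilon$-close to $\cK u$, has only connected components of diameter less
than $\varepsilon$, and is strictly smaller than the symmetric one.
Nevertheless, for functions with this subdifferential the known coefficients
cannot be improved in any direction.
\end{abstract}

\keywords{Limiting second-order subdifferential, second-order symmetric
subdifferential, efficient solution, second-order optimality conditions,
sharpness}

\maketitle

%====================================================================
\section{Introduction}
%====================================================================
Second-order optimality conditions serve to tell solutions apart from other
stationary points. When the data are only of class $C^{1,1}$, the Hessian is
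replaced by a set, for example the convex generalized Hessian of Hiriart-Urruty,
Strodiot and Nguyen \cite{HSN} or the limiting second-order subdifferential
$\partial^2\varphi(x)(u)$ of Mordukhovich \cite{Mor}. The latter may be
nonconvex, and one expects a smaller set to give a finer test.

This expectation lies behind a series of papers. Huy and Tuyen \cite{HT}
introduced the second-order symmetric subdifferential, and Huy, Kim and Tuyen
\cite{HKT} applied it to vector problems. Feng and Li \cite{FL} proved Taylor
inequalities for the smaller limiting construction. From these, Tuyen \cite{T}
derived necessary and sufficient conditions of Karush--Kuhn--Tucker (KKT) type
for vector problems. Versions for Lagrangian functions and for sparse problems
are given in \cite{AT,HJT}. In \cite{T}, the second-order information on each
function consists of the two coefficients
\begin{equation}\label{eq:old}
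\max\{\ip zu: z\in\partial^2\varphi(x)(u)\}\quad\text{and}\quad
\min\{\ip zu: z\in\partial^2\varphi(x)(u)\}.
\end{equation}
The gain over \cite{HKT} is attributed to the limiting set being strictly
smaller than the symmetric one; see \cite[Remark 3.8]{T}. However, the two sets
have the same convex hull, so they give the same numbers \eqref{eq:old}. This
raises two questions. How much smaller can the limiting set be? How far does its
shape allow \eqref{eq:old} to be improved?

The first question has a history for first derivatives. Katriel \cite{K} showed
that the limiting and Clarke subdifferentials of a Lipschitz function agree
generically on the line. In higher dimensions they can differ almost everywhere,
by Borwein, Borwein and Wang \cite{BBW}, and even everywhere, by Pokorn\'y
\cite{P}. The paper \cite{BBW} also contains Lipschitz mappings whose
approximate Jacobian is disconnected almost everywhere. Prescribed connected sets
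of limiting derivatives at individual points are obtained in \cite{BFK,DDT}. In
our setting the mapping must be a gradient, and all its scalarizations
$\ip u{\nabla\varphi}$ must be controlled at once. These requirements compete: a
kink that leaves a gap in the direction $u$ fills it in the direction $-u$.

The present work gives the following answers for $n\ge 2$.
\begin{enumerate}[\rm(a)]
\item Gaps in the set of numbers $\ip zu$ do improve \eqref{eq:old}. The maximum
can be replaced by the top of the \emph{lowest} connected component of this set,
and there is a dual rule for the minimum (Theorem \ref{thm:KKT}). No better
coefficients can be read from these sets of numbers for $u$ and $-u$ (Theorem
\ref{thm:sharp}). The gain is confined to countably many Lipschitz hypersurfaces
(Proposition \ref{prop:ray}).
\item The set $\partial^2\varphi(x)(u)$ itself can be broken into arbitrarily
small components, and be strictly smaller than the symmetric set, at \emph{every}
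point and in \emph{every} unit direction. This can be arranged arbitrarily close
to any compact connected set of Hessians (Theorem \ref{thm:main}). For these
examples the coefficients \eqref{eq:old} are exactly optimal, even if the
subdifferential is known at all points and in all directions (Corollary
\ref{cor:main}).
\end{enumerate}
The proof of (b) borrows two known devices: the Baire category method of
Borwein, Moors and Wang \cite{BMW}, and the gradual change of a derivative on
nested neighborhoods, as in \cite{BFK}. The new steps are a jump of the Hessian
that leaves a gap for an open set of directions, and the placement of many such
jumps along a polynomial curve of matrices so that every direction is served.

Section \ref{sec:pre} collects the facts we need about subdifferentials. The
results are proved in Section \ref{sec:main}, and Section \ref{sec:con} contains
closing comments.

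%====================================================================
\section{Preliminaries}\label{sec:pre}
%====================================================================
We write $\Sp$ for the unit sphere of $\R^n$ and $\Sym$ for the symmetric
$n\times n$ matrices with the operator norm. For $A\in\Sym$ and $\cA\subset\Sym$,
put $q_A(x):=\frac12\ip{Ax}x$ and $\cA u:=\{Au:A\in\cA\}$. The Hausdorff
distance is denoted by $d_H$. A \emph{component} always means a connected
component.

Let $\psi:\R^n\to\R$ be locally Lipschitz. A vector $z$ is a \emph{regular
subgradient} of $\psi$ at $x$ if $\psi(y)\ge\psi(x)+\ip z{y-x}+o(\|y-x\|)$. The
\emph{limiting subdifferential} $\partial\psi(x)$ consists of the limits of
regular subgradients at points tending to $x$.

\begin{prop}[{see \cite{Cl,Mor,RW}}]\label{prop:facts}
Let $\psi$ and $\psi_k$, $k=1,2,\dots$, be locally Lipschitz on $\R^n$.
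\begin{enumerate}[\rm(i)]
\item The mapping $\partial\psi$ has nonempty values and closed graph, and is
locally bounded. A local Lipschitz constant of $\psi$ bounds its subgradients.
\item $\partial(\psi_1+\psi_2)(x)\subset\partial\psi_1(x)+\partial\psi_2(x)$,
with equality if $\psi_2$ is $C^1$ near $x$. Also,
$\partial\min\{\psi_1,\psi_2\}(x)\subset\partial\psi_1(x)\cup\partial\psi_2(x)$.
\item If $t\mapsto\psi(x+tu)-ct$ has a local minimum at $0$, then $c=\ip zu$ for
some $z\in\partial\psi(x)$.
\item $\conv\partial\psi(x)$ is the convex hull of the limits of gradients
$\nabla\psi(x_k)$ along sequences $x_k\to x$ that avoid any given null set.
\item If $\psi_k\to\psi$ locally uniformly and $z\in\partial\psi(x)$, then there
are $x_k\to x$ and $z_k\in\partial\psi_k(x_k)$ with $z_k\to z$.
\end{enumerate}
\end{prop}

For (v), recall that a regular subgradient is the gradient of a $C^1$ function
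$\chi$ such that $\psi-\chi$ has a strict local minimum at the given point, and
take nearby local minimizers of $\psi_k-\chi$.

A function $\varphi$ belongs to $C^{1,1}(\R^n)$ if it is differentiable and
$\nabla\varphi$ is locally Lipschitz. Its \emph{limiting} and \emph{symmetric
second-order subdifferentials} are given by
\begin{align*}
\partial^2\varphi(x)(u)&=\partial\ip u{\nabla\varphi}(x),\\
\partial_S^2\varphi(x)(u)&=\partial^2\varphi(x)(u)\cup
\big(-\partial^2\varphi(x)(-u)\big);
\end{align*}
see \cite[Theorem 1.90]{Mor} and \cite{HT}. By Proposition \ref{prop:facts}(iv),
\begin{equation}\label{eq:hull}
\conv\partial^2\varphi(x)(u)=-\conv\partial^2\varphi(x)(-u)
=\conv\partial_S^2\varphi(x)(u).
\end{equation}
If $\ell$ is a Lipschitz constant of $\nabla\varphi$ near $x$, the sum rule gives
\begin{equation}\label{eq:lip}
d_H\big(\partial^2\varphi(x)(u),\partial^2\varphi(x)(u')\big)\le\ell\|u-u'\|.
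\end{equation}
In particular, $(x,u)\mapsto\partial^2\varphi(x)(u)$ has closed graph. Finally,
we put
\[
\Delta_t\varphi(x;u):=\frac{2}{t^2}\big[\varphi(x+tu)-\varphi(x)
-t\ip{\nabla\varphi(x)}u\big],
\]
and write $\varphi''(x;u)$ for its limit as $t\downarrow0$ when the limit exists.

%====================================================================
\section{Main results}\label{sec:main}
%====================================================================
We consider the problem
\begin{equation}\label{VOP}
\text{min}_{\R^m_+}\ f(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i=1,\dots,p,
\tag{VOP}
\end{equation}
where $f=(f_1,\dots,f_m)$ and all $f_l,g_i$ belong to $C^{1,1}(\R^n)$. A feasible
point $\bar x$ is a \emph{local weak efficient solution} if no nearby feasible
point decreases every $f_l$. It is a \emph{local efficient solution} if no nearby
feasible point decreases some $f_l$ and increases none. Put
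\begin{align*}
I(\bar x)&:=\{i:g_i(\bar x)=0\},\qquad
I(\bar x;u):=\{i\in I(\bar x):\ip{\nabla g_i(\bar x)}u=0\},\\
\cD(\bar x)&:=\{u:\ip{\nabla f_l(\bar x)}u\le0\ \ \forall l,\ \
\ip{\nabla g_i(\bar x)}u\le0\ \ \forall i\in I(\bar x)\}.
\end{align*}
Let $\Lambda(\bar x)$ be the set of nonzero $(\lambda,\mu)\in\R^m_+\times\R^p_+$
such that $\mu_i=0$ for $i\notin I(\bar x)$ and
$\sum_l\lambda_l\nabla f_l(\bar x)+\sum_i\mu_i\nabla g_i(\bar x)=0$.

%--------------------------------------------------------------------
\subsection{Sharp second-order optimality conditions}

\begin{definition}
For $\varphi\in C^{1,1}(\R^n)$, consider the compact set
\[
Q_\varphi(x;u):=\{\ip zu:z\in\partial^2\varphi(x)(u)\}\subset\R.
\]
We denote by $\beta_\varphi(x;u)$ the largest point of the lowest component of
$Q_\varphi(x;u)$, and by $\alpha_\varphi(x;u)$ the smallest point of the highest
component of $Q_\varphi(x;-u)$.
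\end{definition}

By \eqref{eq:hull}, the sets $Q_\varphi(x;\pm u)$ have the same convex hull, and
its endpoints are the numbers \eqref{eq:old}. If both sets are intervals, then
$\beta_\varphi$ and $\alpha_\varphi$ are these endpoints. The next proposition
reduces to a one-dimensional argument, in the spirit of \cite{K}.

\begin{prop}\label{prop:ray}
Let $\varphi\in C^{1,1}(\R^n)$.
\begin{enumerate}[\rm(i)]
\item For all $x$ and $u$,
\[
\alpha_\varphi(x;u)\le\liminf_{t\downarrow0}\Delta_t\varphi(x;u)\le
\limsup_{t\downarrow0}\Delta_t\varphi(x;u)\le\beta_\varphi(x;u).
\]
\item For all $x$ and $u$, at least one of the sets $Q_\varphi(x;\pm u)$ is an
interval.
\item The points $x$ at which some $Q_\varphi(x;u)$ is not an interval can be
covered by countably many Lipschitz hypersurfaces (points, if $n=1$).
\end{enumerate}
\end{prop}

\begin{proof}
(i) Put $\psi:=\ip u{\nabla\varphi}$ and $Q:=Q_\varphi(x;u)$. Take $c\notin Q$
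with $c>\min Q$. Such numbers exist arbitrarily close to $\beta_\varphi(x;u)$. By
Proposition \ref{prop:facts}(i), $c\notin Q_\varphi(y;u)$ for $y$ near $x$. By
Proposition \ref{prop:facts}(iii), there is $r>0$ such that, for $y$ near $x$,
the function $\psi_y(t):=\psi(y+tu)-ct$ has no local minimum in $(-r,r)$.

Since $c>\min Q$, there are points $y\to x$ at which $\psi$ has a regular
subgradient $z$ with $\ip zu<c$. At such a point, $\psi_y(-s)>\psi_y(0)$ for small
$s>0$. Hence $\psi_y(t)<\psi_y(0)$ for $0<t<r$, because otherwise $\psi_y$ would
attain its minimum over $[-s,t]$ at an interior point. Letting $y\to x$, we get
\begin{equation}\label{eq:ray}
\psi(x+tu)-\psi(x)\le ct,\qquad 0\le t<r.
\end{equation}
Integration gives $\Delta_t\varphi(x;u)\le c$, which proves the upper estimate.
The lower one is the upper estimate for $-\varphi$, since
$Q_{-\varphi}(x;u)=-Q_\varphi(x;-u)$.

(ii) If neither set were an interval, the definitions and (i) would give
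\[
\beta_\varphi(x;u)<\alpha_\varphi(x;-u)\le\beta_\varphi(x;-u)
<\alpha_\varphi(x;u)\le\beta_\varphi(x;u).
\]

(iii) Let $x$ be such a point. By homogeneity and \eqref{eq:lip}, we may take $u$
in a fixed countable dense subset of $\Sp$. There are rationals $c<c'$ and an
open ball $O\ni x$ with rational center and radius $\rho$ such that
$Q_\varphi(x;u)$ has points on both sides of $[c,c']$, while $Q_\varphi(y;u)$
misses $[c,c']$ on the concentric ball of radius $4\rho$. The proof of
\eqref{eq:ray}, and its mirror image for $c'$ and $t\le0$, give
\[
\psi(x+tu)-\psi(x)\le\min\{ct,c't\},\qquad |t|\le2\rho.
\]
Let $x$ and $x'=x+tu+y$, with $t\ge0$ and $y\perp u$, share the data
$(u,c,c',O)$. If $\ell$ is a Lipschitz constant of $\psi$ on the larger ball,
then
\[
\psi(x')-\psi(x)\le ct+\ell\|y\|,\qquad\psi(x)-\psi(x')\le-c't+\ell\|y\|.
\]
Thus $(c'-c)t\le2\ell\|y\|$. The points with the same data therefore lie on a
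Lipschitz graph over $u^\perp$, and there are countably many data.
\end{proof}

\begin{thm}\label{thm:KKT}
Let $\bar x$ be feasible for \eqref{VOP}.
\begin{enumerate}[\rm(i)]
\item If $\bar x$ is a local weak efficient solution, then for each
$u\in\cD(\bar x)$ there is $(\lambda,\mu)\in\Lambda(\bar x)$ with
\begin{equation}\label{eq:nec}
\sum_{l=1}^m\lambda_l\beta_{f_l}(\bar x;u)
+\sum_{i=1}^p\mu_i\beta_{g_i}(\bar x;u)\ge0.
\end{equation}
Moreover, $\lambda\ne0$ if some $w\in\R^n$ satisfies
\begin{equation}\label{eq:cq}
\ip{\nabla g_i(\bar x)}w+\beta_{g_i}(\bar x;u)<0,\qquad i\in I(\bar x;u).
\end{equation}
\item If for each $u\in\cD(\bar x)\cap\Sp$ there is
$(\lambda,\mu)\in\Lambda(\bar x)$ with
\begin{equation}\label{eq:suf}
\sum_{l=1}^m\lambda_l\alpha_{f_l}(\bar x;u)
+\sum_{i=1}^p\mu_i\alpha_{g_i}(\bar x;u)>0,
\end{equation}
then $\bar x$ is a local efficient solution.
\end{enumerate}
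\end{thm}

\begin{proof}
(i) For $\varphi\in C^{1,1}(\R^n)$ and $x(t):=\bar x+tu+\frac12t^2v$, we have
\[
\varphi(x(t))=\varphi(\bar x)+t\ip{\nabla\varphi(\bar x)}u+\tfrac12t^2
\big[\ip{\nabla\varphi(\bar x)}v+\Delta_t\varphi(\bar x;u)\big]+o(t^2).
\]
Consider the system $\ip{\nabla\varphi(\bar x)}v+\beta_\varphi(\bar x;u)<0$, where
$\varphi$ runs over the objectives and active constraints with
$\ip{\nabla\varphi(\bar x)}u=0$. If $v$ solved it, then by Proposition
\ref{prop:ray}(i) the point $x(t)$ would be feasible and would decrease every
objective for small $t>0$. So the system has no solution, and Motzkin's theorem
of the alternative gives $(\lambda,\mu)\in\Lambda(\bar x)$ that is supported on
these functions and satisfies \eqref{eq:nec}. If $\lambda=0$, then summing
\eqref{eq:cq} with the weights $\mu_i$ contradicts \eqref{eq:nec}.

(ii) Otherwise there are feasible points $x^k=\bar x+t_ku^k$ with
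$t_k\downarrow0$, $u^k\to u\in\Sp$ and $f_l(x^k)\le f_l(\bar x)$ for all $l$.
Then $u\in\cD(\bar x)$. Take $(\lambda,\mu)$ as in \eqref{eq:suf} and put
$\mathcal L:=\sum_l\lambda_lf_l+\sum_i\mu_ig_i$, so that
$\mathcal L(x^k)\le\mathcal L(\bar x)$. The gradient of $\mathcal L$ is locally
Lipschitz and vanishes at $\bar x$. Hence
$\mathcal L(x^k)-\mathcal L(\bar x+t_ku)=o(t_k^2)$, and
$\limsup_k\Delta_{t_k}\mathcal L(\bar x;u)\le0$. This contradicts \eqref{eq:suf}
and Proposition \ref{prop:ray}(i) applied to each $f_l$ and $g_i$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 3.4]{T} implies \eqref{eq:cq}, and under it
part (i) strengthens \cite[Theorem 3.7]{T}. For example, $f(x)=-x|x|$ on $\R$
passes the test of \cite{T} at $0$, whereas $Q_f(0;1)=\{-2,2\}$ and
$\beta_f(0;1)=-2$. The cone $\cD(\bar x)$ includes the directions of strict
descent of all objectives, which are not critical in the sense of \cite{T}. A
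sufficient condition has to account for them, as $f(x)=x$ shows.
\end{remark}

We now make precise what it means for a coefficient to be best possible. Since we
want to rule out better coefficients, a narrow class of test problems gives a
stronger statement.

\begin{definition}
Let $u\in\Sp$, and let $\cF\subset C^{1,1}(\R^n)$ be stable under addition of
affine functions. A \emph{test problem} is a problem \eqref{VOP} with $m=1$,
$f\in\cF$ and $C^2$ constraints, such that $0$ is feasible, the active constraint
gradients at $0$ are linearly independent, and $\cD(0)=\R_+u$. A number $\kappa$
is called
\begin{enumerate}[\rm(i)]
\item an \emph{upper coefficient} for $(\cF,u)$ if, in every test problem with a
local minimum at $0$, some multiplier satisfies \eqref{eq:nec} with $\kappa$ in
place of $\beta_f(0;u)$;
\item a \emph{lower coefficient} for $(\cF,u)$ if $0$ is a local minimizer of
every test problem in which some multiplier satisfies \eqref{eq:suf} with
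$\kappa$ in place of $\alpha_f(0;u)$.
\end{enumerate}
\end{definition}

\begin{lem}\label{lem:test}
Let $n\ge2$, and suppose that $\varphi''(0;u)=d$ for some $\varphi\in\cF$. Then
every upper coefficient is at least $d$, and every lower coefficient is at most
$d$.
\end{lem}

\begin{proof}
We may assume that $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Use orthonormal
coordinates $x=(t,y)\in\R\times\R^{n-1}$ with $u=(1,0)$. For $c\in\R$, consider
\[
\min\ \varphi(t,y)+\sum_jy_j\quad\text{subject to}\quad
-t\le0,\ \ -y_1-\tfrac12ct^2\le0,\ \ -y_j\le0\ \ (j\ge2).
\]
This is a test problem. Its multiplier is unique up to scaling, and its
Lagrangian is $\varphi-\frac12ct^2$. With the coefficient $\kappa$, the left sides
of \eqref{eq:nec} and \eqref{eq:suf} equal $\kappa-c$. If $c<d$, the proof of
Theorem \ref{thm:KKT}(ii) shows that $0$ is a local minimizer. If $c>d$, it is
not, because the objective equals $\frac12(d-c)t^2+o(t^2)$ at the feasible points
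$(t,-\frac12ct^2,0,\dots,0)$, $t>0$. It remains to take $c$ strictly between
$\kappa$ and $d$.
\end{proof}

The next theorem covers every pair of sets allowed by Proposition
\ref{prop:ray}(ii).

\begin{thm}\label{thm:sharp}
Let $n\ge2$ and $u\in\Sp$. Let $Q^+,Q^-\subset\R$ be nonempty compact sets with
the same convex hull, at least one of which is an interval. Put
\[
\cF:=\{\varphi\in C^{1,1}(\R^n):Q_\varphi(0;u)=Q^+,\ Q_\varphi(0;-u)=Q^-\}.
\]
Let $\beta$ be the top of the lowest component of $Q^+$, and $\alpha$ the bottom
of the highest component of $Q^-$. Then $\alpha\le\beta$, and every
$d\in[\alpha,\beta]$ equals $\varphi''(0;u)$ for some $\varphi\in\cF$.
Consequently, $\beta$ is the least upper coefficient and $\alpha$ is the greatest
lower coefficient for $(\cF,u)$.
\end{thm}

\begin{proof}
Let $[a,b]$ be the common convex hull. Either $\alpha=a$ or $\beta=b$, so
$\alpha\le\beta$. If $a=b$, a quadratic function will do. Let $a<b$, and write the
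two sets as $Q$ and $[a,b]$. Take $c$ in the lowest and $c'$ in the highest
component of $Q$, with $c\ne c'$. It suffices to find $\varphi$ with
\[
Q_\varphi(0;u)=Q,\quad Q_\varphi(0;-u)=[a,b],\quad
\varphi''(0;u)=c,\quad\varphi''(0;-u)=c'.
\]
Indeed, if $Q^-=[a,b]$ we use $\varphi$ with $c=d$. Otherwise we use
$x\mapsto\varphi(-x)$ with $c'=d$.

Choose a nonincreasing function $\theta:(0,1)\to Q$ that takes each value of a
countable dense subset of $Q$ on a nondegenerate interval. Extend it by $c'$ on
$(-\infty,0]$ and by $c$ on $[1,\infty)$. Its only possible upward jumps span the
intervals $[c',b]$ and $[a,c]$, which lie in $Q$. Hence all regular subgradients
of a primitive of $\theta$ lie in $Q$. Let $G$ satisfy
\[
G'(r)=c'r+\int_{-\infty}^r\big(\theta(s+r_0)-c'\big)\,ds.
\]
Since $c\ne c'$, we can choose $r_0$ so that $G'(r)=cr$ for large $r$. In the
coordinates of Lemma \ref{lem:test}, put
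\[
\varphi(t,y):=\|y\|^2G(t/\|y\|),\qquad y\ne0,
\]
and extend $\varphi$ by continuity. In a cone around $u$ it equals
$\frac12ct^2+\mathrm{const}\cdot\|y\|^2$, and in a cone around $-u$ the same holds
with $c'$. It is positively homogeneous of degree two and $C^{1,1}$ off the
origin, so it belongs to $C^{1,1}(\R^n)$.

Let $z$ be a regular subgradient of $\psi:=\partial\varphi/\partial t$ at
$(t,y)$. Then $\ip zu$ is a regular subgradient of $\psi(\cdot,y)$. For $y\ne0$ we
have $\psi(t,y)=\|y\|G'(t/\|y\|)$, so $\ip zu\in Q$. For $y=0$, either
$\ip zu\in\{c,c'\}$, or $c'\le\ip zu\le c$, which forces $Q=[a,b]$. Thus
$Q_\varphi(0;u)\subset Q$. Each value in the chosen dense set equals
$\partial^2\varphi/\partial t^2$ on an open cone where $\varphi$ is smooth. Hence
$Q\subset Q_\varphi(0;\pm u)$. This gives $Q_\varphi(0;u)=Q$, and also
$Q_\varphi(0;-u)=[a,b]$ if $Q$ is an interval. If $Q$ is not an interval, the last
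equality follows from Proposition \ref{prop:ray}(ii).

The statement about coefficients follows from Theorem \ref{thm:KKT} and Lemma
\ref{lem:test}.
\end{proof}

%--------------------------------------------------------------------
\subsection{Frames and bridges}
This subsection prepares the main construction. A frame produces a second-order
subdifferential that does not depend on the point. A bridge produces a gap in it.

A \emph{model with base} $A\in\Sym$ is a function $F\in C^{1,1}(\R^n)$ that equals
$q_A$ outside a compact set and is $C^2$ on an open set of full measure. It
\emph{reaches} $M\in\Sym$ if $\nabla^2F=M$ on some open ball. We put
\[
H(F):=\cl\{\nabla^2F(x):F\text{ is $C^2$ near }x\},\qquad
G_F(u):=\bigcup_{x\in\R^n}\partial^2F(x)(u),\quad u\in\Sp.
\]
The sets $H(F)$ and $\gph G_F$ are compact, and $G_F$ is $d_H$-continuous by
\eqref{eq:lip}.

\begin{definition}
A \emph{frame} is a pair $(\cA,W)$, where $\cA\subset\Sym$ is nonempty, bounded
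and open, and $W$ is a relatively open subset of $\Sp\times\R^n$ containing
$(u,Au)$ for all $u\in\Sp$ and $A\in\cA$. A model $F$ is \emph{admissible} if
$H(F)\subset\cA$ and $\gph G_F\subset W$. We write $A\to M$ if an admissible model
with base $A$ reaches $M$. The frame is \emph{transitive} if $A\to M$ for all
$A,M\in\cA$.
\end{definition}

\begin{lem}\label{lem:insert}
Fix a frame $(\cA,W)$.
\begin{enumerate}[\rm(i)]
\item Let $F$ be admissible and $C^2$ near $x_0$, and let $q_A+h$ be an admissible
model with base $A=\nabla^2F(x_0)$. Then
$F_r(x):=F(x)+r^2h((x-x_0)/r)$ is admissible for small $r>0$.
\item The relation $\to$ is transitive, and $A\to M$ whenever $A$ and $M$ lie in
the same component of $\cA$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $F$ is changed only within distance $O(r)$ of $x_0$. There, with
$y:=(x-x_0)/r$ and $E(x):=\nabla^2F(x)-A$, we have
\begin{equation}\label{eq:insert}
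\partial^2F_r(x)(u)=\partial^2(q_A+h)(y)(u)+E(x)u,
\end{equation}
and likewise for Hessians. The error $E$ tends to zero uniformly with $r$. The
claim follows because $H(q_A+h)$ and $\gph G_{q_A+h}$ are compact subsets of the
open sets $\cA$ and $W$.

(ii) For transitivity, apply (i) inside a ball on which $\nabla^2F$ is constant,
so that $E=0$. Next, fix a smooth compactly supported $\chi$ equal to $1$ near
$0$. The smooth model $q_A+\chi q_{M-A}$ reaches $M$, and its Hessian stays within
$C\|M-A\|$ of $A$, where $C$ depends only on $\chi$. It is admissible if
$C\|M-A\|<\dist(A,\Sym\setminus\cA)$. Finitely many such steps along a path join
any two points of a component.
\end{proof}

\begin{lem}\label{lem:baire}
Let $(\cA,W)$ be a transitive frame. Define $\Gamma:\Sp\rightrightarrows\R^n$ by
\[
\gph\Gamma:=\cl\bigcup\{\gph G_F:F\text{ admissible}\}.
\]
Then $\cA u\subset\Gamma(u)\subset\cl\conv\cA u$ for all $u\in\Sp$. For every
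$A\in\cA$ there is $\varphi\in C^{1,1}(\R^n)$ such that
$|\varphi(x)-q_A(x)|\le\|x\|^3$ and $\partial^2\varphi(x)(u)=\Gamma(u)$ for all
$x\in\R^n$ and $u\in\Sp$.
\end{lem}

\begin{proof}
The first inclusion holds because $q_M$ is admissible for $M\in\cA$. The second
follows from Proposition \ref{prop:facts}(iv) and the boundedness of $\cA$.

Let $\cX_0$ be the set of admissible models $F$ with base $A$ such that
$|F(x)-q_A(x)|<\|x\|^3$ for $x\ne0$. Let $\cX$ be its closure under locally
uniform convergence. This is a nonempty, completely metrizable space. The
gradients of the functions in $\cX_0$ vanish at $0$ and have a common Lipschitz
constant, since $\cA$ is bounded. Hence $\cX\subset C^{1,1}(\R^n)$, and
convergence in $\cX$ implies locally uniform convergence of gradients. By
Proposition \ref{prop:facts}(v), $\partial^2\varphi(x)(u)\subset\Gamma(u)$ for all
$\varphi\in\cX$, $x\in\R^n$ and $u\in\Sp$.

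For an open ball $O\subset\R^n$ and a relatively open set
$V\subset\Sp\times\R^n$ that meets $\gph\Gamma$, put
\[
\cX(O,V):=\{\varphi\in\cX:z\in\partial^2\varphi(x)(u)\text{ for some }x\in O
\text{ and }(u,z)\in V\}.
\]
This set is open by Proposition \ref{prop:facts}(v). We show that it is dense.
Take $F\in\cX_0$ and a point $x_0\in O\setminus\{0\}$ near which $F$ is $C^2$, and
put $A_0:=\nabla^2F(x_0)$. There is an admissible model $F'$, with base $A'$, such
that $\gph G_{F'}$ meets $V$. Take a model showing that $A_0\to A'$. By Lemma
\ref{lem:insert}(i), we can insert $F'-q_{A'}$ into a ball where the Hessian of
this model is $A'$. We obtain an admissible model $q_{A_0}+h$ such that
$\gph G_{q_{A_0}+h}$ meets $V$. Now insert $h$ into $F$ at $x_0$. By
\eqref{eq:insert}, the resulting functions $F_r$ belong to $\cX_0\cap\cX(O,V)$ for
small $r$, and they converge to $F$.

By Baire's theorem, some $\varphi$ belongs to $\cX(O,V)$ for all such $O$ and $V$
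in fixed countable bases. Since $(x,u)\mapsto\partial^2\varphi(x)(u)$ has closed
graph, $\Gamma(u)\subset\partial^2\varphi(x)(u)$ for all $x$ and $u$.
\end{proof}

\begin{definition}
A \emph{bridge} consists of bounded connected open sets
$\cC^-,\cC^+\subset\Sym$ and models $F^-,F^+$ with the following properties.
\begin{enumerate}
\item[(B1)] $H(F^-)\cup H(F^+)\subset\cC^-\cup\cC^+$.
\item[(B2)] $F^\pm$ has its base in $\cC^\pm$ and reaches a matrix in $\cC^\mp$.
\item[(B3)] For each $u\in\Sp$, some connected subset of
$G_{F^-}(u)\cup(-G_{F^-}(-u))$ meets both $\cC^-u$ and $\cC^+u$.
\end{enumerate}
Its \emph{shadow} in the direction $u\in\Sp$ is the compact set
\[
\Sigma(u):=\cl(\cC^-\cup\cC^+)u\,\cup\, G_{F^-}(u)\,\cup\, G_{F^+}(u).
\]
The bridge \emph{cuts} a pair $(B,u)\in\Sym\times\Sp$ if $\pm B\in\cC^\pm$ and
$\Sigma(u)\cup\{\tau Bu:|\tau|\ge1\}$ is the union of disjoint closed sets
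$E^-\ni-Bu$ and $E^+\ni Bu$.
\end{definition}

In this case $Bu\ne0$, and $E^\pm$ is the union of the ray
$\{\pm\tau Bu:\tau\ge1\}$ and a compact set. Hence $\dist(E^-,E^+)>0$.

\begin{lem}\label{lem:bridge}
The pairs cut by a given bridge form an open subset of $\Sym\times\Sp$. If $n\ge2$
and $Bu_0\ne0$, where $(B,u_0)\in\Sym\times\Sp$, then some bridge cuts $(B,u_0)$.
\end{lem}

\begin{proof}
Suppose that a bridge cuts $(B,u)$, and put $d:=\frac13\dist(E^-,E^+)$. Fix a ball
containing all its shadows, and let $(B',u')$ be close to $(B,u)$. Every point of
$\Sigma(u')$ is within $d$ of exactly one of $E^-$ and $E^+$. The part of the ray
$\{\pm\tau B'u':\tau\ge1\}$ in the fixed ball is within $d$ of $E^\pm$. This gives
the required decomposition for $(B',u')$. We now construct a bridge that cuts
$(B,u_0)$.

\emph{Step 1. Two interlocking hooks.} Put $w:=Bu_0$. In a plane through $0$ and
$w$, take linear coordinates with $w=(1,0)$. Let $P$ be the polygonal line with
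consecutive vertices
\[
(-1,0),\quad(-1,1),\quad(\tfrac12,1),\quad(\tfrac12,-\tfrac12).
\]
The set $P\cup\{-\tau w:\tau\ge1\}$ is disjoint from its negative. On the other
hand, the point $(-\frac12,\frac12)\in-P$ is the midpoint of the points $(-1,0)$
and $(0,1)$ of $P$. Let $U^-$ be an open $\rho$-neighborhood of $P$ in $\R^n$, and
put $U^+:=-U^-$ and $U:=U^-\cup U^+$. For small $\rho$,
\begin{equation}\label{eq:hooks}
\cl U^-\cup\{-\tau w:\tau\ge1\}\quad\text{and}\quad
\cl U^+\cup\{\tau w:\tau\ge1\}\quad\text{are disjoint}.
\end{equation}
Since $U^-$ is open, there are $a_1,\dots,a_k\in U^-$ and $b\in U^+$ such that $b$
is an interior point of $\conv\{a_1,\dots,a_k\}$.

\emph{Step 2. A piecewise affine function.} We call a continuous map piecewise
affine if at each point it agrees with one of finitely many affine maps. Fix a
compactly supported piecewise affine map $\pi:\R^n\to\R^n$ that is the identity
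near $0$. Given $a\in U^-$, take points $-w=a^0,a^1,\dots,a^r=a$ closely spaced
along a path in $U^-$, and put
\[
\psi_a(x):=-\ip wx+\sum_{j=1}^r\ip{a^j-a^{j-1}}{\rho_j\pi(x/\rho_j)}.
\]
Here the $\rho_j>0$ decrease so quickly that each term is supported in an open
ball around $0$ on which the earlier terms are linear. Each subgradient of
$\psi_a$ is then within $\mathrm{Lip}(\pi)\|a^j-a^{j-1}\|$ of $a^{j-1}$ for some
$j$. So all subgradients lie in $U^-$ if the spacing is fine enough. Also,
$\psi_a(x)=\ip ax$ near $0$.

Let $\psi_0:=\min_i\psi_{a_i}$. By the choice of $b$, there are $c,\rho'>0$ such
that $\psi_0(x)\le\ip bx-c\|x\|$ for $\|x\|\le\rho'$. Put
\[
\psi(x):=\begin{cases}
\min\{\psi_0(x),\ \ip bx-\tfrac12c\rho'\},&\|x\|\le\rho',\\
\psi_0(x),&\|x\|>\rho'.
\end{cases}
\]
The two formulas agree for $\frac12\rho'\le\|x\|\le\rho'$, so $\psi$ is piecewise
affine. It has gradient $b$ near $0$, and $\omega:=\psi+\ip w\cdot$ has compact
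support. By Proposition \ref{prop:facts}(i) and (ii), the subgradients of $\psi$
form a compact subset of $U$.

The function $\omega$ is affine on each cell of a finite arrangement of
hyperplanes. Replace $\omega$ by its composition with a suitable rotation close
to the identity, and redefine $\psi:=\omega-\ip w\cdot$. We may then assume that
none of the hyperplanes is parallel to $u_0$. The properties of $\psi$ just listed
persist, with a slightly changed $b\in U^+$.

\emph{Step 3. Integration.} Put
$\Omega(x):=\int_{-\infty}^0\omega(x+su_0)\,ds$. The line $x+\R u_0$ meets the
$j$th hyperplane at a single parameter $s_j(x)$, which is affine in $x$. By
dominated convergence,
\[
\nabla\Omega(x)=\int_{-\infty}^0\nabla\omega(x+su_0)\,ds.
\]
The integrands for $x$ and $x'$ agree unless $s$ lies between $s_j(x)$ and
$s_j(x')$ for some $j$. Hence $\nabla\Omega$ is Lipschitz. It is affine wherever
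the order of the numbers $0,s_1(x),s_2(x),\dots$ is fixed. Thus $\Omega$ is
quadratic on each cell of a finite arrangement of hyperplanes. Both $\Omega$ and
$\nabla\Omega$ are bounded.

Take a smooth $\chi:\R\to\R$ equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$, and put
\[
F^-(x):=q_{-B}(x)+\chi\big(\ip x{u_0}/T\big)\Omega(x).
\]
This is a model with base $-B$. For large $T$,
\[
\ip{u_0}{\nabla F^-(x)}=\psi(x)+T^{-1}\chi'\big(\ip x{u_0}/T\big)\Omega(x).
\]
The last term is $C^1$, vanishes near $0$, and has gradient $O(1/T)$. Fix $T$ so
large that $G_{F^-}(u_0)\subset U$. On a small ball near $0$ inside a cell, $F^-$
reaches a matrix $M$ with $Mu_0=b$. Exchanging the roles of $U^-$ and $U^+$ gives
a model $F^+$ with base $B$.

Let $\Pi$ be the orthogonal projection onto $u_0^\perp$, and put
\[
\cC^\pm:=\{A\in\Sym:Au_0\in U^\pm,\ \|\Pi A\Pi\|<R\}.
\]
The map $A\mapsto(Au_0,\Pi A\Pi)$ is a linear isomorphism onto the product of
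$\R^n$ and the symmetric operators on $u_0^\perp$. So $\cC^\pm$ are bounded, open
and connected. For large $R$, properties (B1) and (B2) hold. Moreover,
$\Sigma(u_0)\subset\cl U$, and \eqref{eq:hooks} provides the sets $E^\pm$.

\emph{Step 4. Property} (B3). Fix $u\in\Sp$ and put $\zeta:=\ip u{\nabla F^-}$. On
the closure of each cell $Z$ of the arrangement in Step 3, $\zeta$ agrees with a
smooth function $\zeta_Z$ on $\R^n$. The set $\nabla\zeta_Z(\cl Z)$ is connected
and lies in $G_{F^-}(u)$. Let $x$ be a relative interior point of a common facet
of two cells, and let $z,z'$ be the two gradients at $x$. Since $\zeta$ is
continuous, $z-z'$ is normal to the facet. Thus, up to $o(\|y\|)$, the function
$y\mapsto\zeta(x+y)-\zeta(x)$ is either the maximum or the minimum of $\ip zy$ and
$\ip{z'}y$. In the first case $[z,z']\subset G_{F^-}(u)$, and in the second
$[z,z']\subset-G_{F^-}(-u)$. Any two cells are joined by a chain of cells with
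common facets. So the sets $\nabla\zeta_Z(\cl Z)$ and these segments have a
connected union. It contains $-Bu\in\cC^-u$ and $Mu\in\cC^+u$.
\end{proof}

%--------------------------------------------------------------------
\subsection{Disconnectedness at every point and in every direction}

\begin{thm}\label{thm:main}
Let $n\ge2$, let $\cK\subset\Sym$ be nonempty, compact and connected, and let
$\varepsilon>0$. There exist a bounded open set $\cA\subset\Sym$ with
$d_H(\cA,\cK)<\varepsilon$, a mapping $\Gamma:\Sp\rightrightarrows\R^n$, and
functions $\varphi_A\in C^{1,1}(\R^n)$, $A\in\cA$, such that the following hold
for all $A\in\cA$, $x\in\R^n$ and $u\in\Sp$.
\begin{enumerate}[\rm(i)]
\item $|\varphi_A(x)-q_A(x)|\le\|x\|^3$ and $\partial^2\varphi_A(x)(u)=\Gamma(u)$.
\item $\cA u\subset\Gamma(u)\subset\cl\conv\cA u$ and
$d_H(\Gamma(u),\cK u)<\varepsilon$.
\item $\Gamma(u)$ is disconnected, each of its components has diameter less than
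$\varepsilon$, and its Lebesgue measure is less than $\varepsilon$.
\item $\partial^2\varphi_A(x)(u)\subsetneq\partial^2_S\varphi_A(x)(u)\subsetneq
\conv\partial^2\varphi_A(x)(u)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1. A curve of matrices.} Join the points of a fine finite net of $\cK$
by a path in a small connected neighborhood of $\cK$, and approximate this path
by a polynomial $\gamma_0:[0,1]\to\Sym$. Let $B_1,\dots,B_\nu$ be a basis of
$\Sym$, and let $d_1<\dots<d_\nu$ be primes greater than $\deg\gamma_0$. Put
\[
\gamma(s):=\gamma_0(s)+\sum_{j=1}^\nu s^{d_j}B_j,\qquad\cK':=\gamma([0,1]).
\]
Taking the $B_j$ small, we arrange that $d_H(\cK',\cK)<\varepsilon/2$.

Fix $u\in\Sp$. The vectors $B_ju$ span $\R^n$. Hence, for every $e\ne0$, the
degree of $\ip e{\gamma(s)u}$ is one of the primes $d_j$. In particular, $\cK'u$
lies in no affine hyperplane. Let $j$ be the largest index with $B_ju\ne0$.
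Taking $e=B_ju$ and then a nonzero $e\perp B_ju$, we obtain two different primes
$a$ and $b$ as degrees. Consider the polynomial map
\[
D_u(s,s'):=\frac{(\gamma(s)-\gamma(s'))u}{s-s'}.
\]
Its inner products with these two vectors have leading homogeneous parts
proportional to $(s^a-s'^a)/(s-s')$ and $(s^b-s'^b)/(s-s')$. These are coprime,
so the two polynomials are coprime. By B\'ezout's theorem, $D_u$ has at most
$N:=d_\nu^2$ zeros. Call $s\in[0,1]$ \emph{$u$-simple} if $D_u(s,s')\ne0$ for all
$s'\in[0,1]$. At most $N$ parameters are not $u$-simple, and $\gamma'(s)u\ne0$ at
every $u$-simple one.

Put $\ell:=\max_{[0,1]}\|\gamma'\|$ and
$\varepsilon':=\min\{\varepsilon,\frac12\min_{u\in\Sp}\diam\cK'u\}>0$. Choose an
integer $r$ with
\begin{equation}\label{eq:mesh}
(2N+2)\,\frac{3\ell}r<\varepsilon',
\end{equation}
and let $J_k:=(\frac{k-1}r,\frac kr)$ for $k=1,\dots,r$.

\emph{Step 2. Placing the bridges.} For each $k$ and $u_0\in\Sp$, choose
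$s_*\in J_k$ with $\gamma'(s_*)u_0\ne0$. By Lemma \ref{lem:bridge}, one bridge
cuts $(\gamma'(s),u)$ for all $s$ near $s_*$ and all $u$ near $u_0$. For each $k$,
finitely many of these sets of directions cover $\Sp$. Since $s$ may be moved
slightly, we can give the selected bridges distinct parameters. We obtain a
finite set $S\subset(0,1)$ and, for each $s\in S$, a bridge $(\cC_s^\pm,F_s^\pm)$
with shadow $\Sigma_s$, such that $\pm\gamma'(s)\in\cC_s^\pm$ and
\begin{equation}\label{eq:cover}
\text{for all $u\in\Sp$ and all $k$, the bridge of some $s\in S\cap J_k$ cuts }
(\gamma'(s),u).
\end{equation}
For small $\delta>0$, put
\begin{align*}
T_\delta&:=[0,1]\setminus\bigcup_{s\in S}(s-\delta,s+\delta),\\
Y_\delta(u)&:=\gamma(T_\delta)u\cup\bigcup_{s\in S}
\big(\gamma(s)u+\delta\Sigma_s(u)\big).
\end{align*}
The sets $Y_\delta(u)$ are compact and depend $d_H$-continuously on $u$.

\emph{Step 3. For all small $\delta$ and all $u\in\Sp$, the components of
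$Y_\delta(u)$ have diameter less than $\varepsilon'$.} By compactness of $\Sp$, it
suffices to prove this for $(\delta,u)$ near $(0,u_0)$, where $u_0\in\Sp$ is
fixed. By \eqref{eq:cover}, choose $s_k\in S\cap J_k$ whose bridge cuts
$(\gamma'(s_k),u_0)$, and let $E_k^\pm$ be the corresponding closed sets. Put
$s_0:=0$ and $s_{r+1}:=1$. For $u$ near $u_0$, the shadow $\Sigma_{s_k}(u)$ splits
into compact sets $\Sigma_k^\pm(u)$ whose points approach $E_k^\pm$ uniformly as
$u\to u_0$.

We write $Y_\delta(u)=P_0\cup\dots\cup P_r$, where the compact piece $P_k$ is the
union of
\begin{itemize}
\item the set $\gamma(T_\delta\cap[s_k,s_{k+1}])u$;
\item the sets $\gamma(s)u+\delta\Sigma_s(u)$ with $s\in S\cap(s_k,s_{k+1})$;
\item the set $\gamma(s_k)u+\delta\Sigma_k^+(u)$, if $k\ge1$;
\item the set $\gamma(s_{k+1})u+\delta\Sigma_{k+1}^-(u)$, if $k\le r-1$.
\end{itemize}
For small $\delta$ we have $\diam P_k\le2\ell/r+O(\delta)\le3\ell/r$. Call $k$
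\emph{good} if $1\le k\le r-1$ and all points of $[s_k,s_{k+1}]$ are $u_0$-simple.
At most $2N+2$ indices are not good.

We claim that, for $(\delta,u)$ near $(0,u_0)$, a good piece $P_k$ meets no other
piece. Suppose that $z\in P_k\cap P_j$ for a fixed $j\ne k$, along a sequence
$(\delta,u)\to(0,u_0)$. The definition of the pieces gives parameters
$\sigma\in[s_k,s_{k+1}]$ and $\sigma'\in[s_j,s_{j+1}]$ with
\[
z=\gamma(\sigma)u+O(\delta)=\gamma(\sigma')u+O(\delta).
\]
As $k$ is good, $\|D_u\|$ is bounded away from zero on $[s_k,s_{k+1}]\times[0,1]$
for $u$ near $u_0$. Hence $|\sigma-\sigma'|=O(\delta)$. So $j=k\pm1$, and both
parameters are within $O(\delta)$ of the common endpoint $s_i$ of the two
intervals. No other point of $S$ is that close to $s_i$.

Put $\hat z:=(z-\gamma(s_i)u)/\delta$. Since $z$ lies in the piece $P_i$ to the
right of $s_i$, either $\hat z\in\Sigma_i^+(u)$ or
\[
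\hat z=\frac{(\gamma(s_i+\tau\delta)-\gamma(s_i))u}\delta
=\tau\gamma'(s_i)u_0+o(1)\quad\text{with }1\le\tau=O(1).
\]
In both cases $\dist(\hat z,E_i^+)\to0$. Since $z$ also lies in $P_{i-1}$, we get
$\dist(\hat z,E_i^-)\to0$ in the same way. This contradicts
$\dist(E_i^-,E_i^+)>0$ and proves the claim.

Thus a component of $Y_\delta(u)$ lies in one good piece or in the union of at
most $2N+2$ other pieces. The diameter of a connected set covered by finitely many
closed sets is at most the sum of their diameters. Now \eqref{eq:mesh} gives the
assertion.

\emph{Step 4. The frame.} Fix a small $\delta$. There is $\eta\in(0,\delta)$ such
that, for all $u\in\Sp$, the components of
\begin{equation}\label{eq:thick}
\{z:\dist(z,Y_\delta(u))\le\eta\}
\end{equation}
have diameter less than $\varepsilon'$. Otherwise, letting $\eta\downarrow0$ and
passing to a Hausdorff limit of a subsequence, we would find a connected subset of
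some $Y_\delta(u)$ with diameter at least $\varepsilon'$. Put
\begin{align*}
\cA&:=\{A\in\Sym:\dist(A,\gamma(T_\delta))<\eta\}\cup\bigcup_{s\in S}
\big(\gamma(s)+\delta(\cC_s^-\cup\cC_s^+)\big),\\
W&:=\{(u,z)\in\Sp\times\R^n:\dist(z,Y_\delta(u))<\eta\}.
\end{align*}
This is a frame. Since $\pm\gamma'(s)\in\cC_s^\pm$, we have
$\gamma(s\pm\delta)\in\gamma(s)+\delta\cC_s^\pm$ for small $\delta$. Hence $\cA$
is a union of connected open sets $\cA_0,\dots,\cA_{|S|}$, one for each interval
of $T_\delta$. If $s$ is the $j$th point of $S$, then
\[
\gamma(s)+\delta\cC_s^-\subset\cA_{j-1}\quad\text{and}\quad
\gamma(s)+\delta\cC_s^+\subset\cA_j.
\]
The models $q_{\gamma(s)}+\delta F_s^\pm$ are admissible by (B1) and the
definition of the shadow. By (B2), they lead from $\cA_{j-1}$ to $\cA_j$ and back.
By Lemma \ref{lem:insert}(ii), the frame is transitive. Lemma \ref{lem:baire} now
provides $\Gamma$ and the functions $\varphi_A$, and gives (i) and the inclusions
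in (ii).

\emph{Step 5. The remaining properties.} Since $\gph\Gamma\subset\cl W$, the set
$\Gamma(u)$ lies in \eqref{eq:thick}. Its components therefore have diameter less
than $\varepsilon'$. Put $\Gamma_S(u):=\Gamma(u)\cup(-\Gamma(-u))$. By
construction, and uniformly in $u$,
\[
d_H(\cA,\cK')+d_H(\Gamma(u),\cK'u)+d_H(\Gamma_S(u),\cK'u)=O(\delta).
\]
For small $\delta$ this gives both Hausdorff estimates in the theorem. As $\cK'u$
is a curve of length at most $\ell$, the measure of $\Gamma(u)$ is
$O(\delta^{n-1})$, which is less than $\varepsilon$ for small $\delta$.

The sets $\cA_ju\subset\Gamma(u)$ are connected. By (B3), consecutive ones are
joined by connected subsets of $\Gamma_S(u)$. So $\cA u$ lies in one component of
$\Gamma_S(u)$. But $\diam\cA u>\varepsilon'$ for small $\delta$, so $\cA u$ does
not lie in one component of $\Gamma(u)$. Hence $\Gamma(u)$ is disconnected and
differs from $\Gamma_S(u)$.

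Finally, for small $\delta$ none of the sets $\Gamma_S(u)$ is convex. Otherwise
some $\cK'u$ would be a Hausdorff limit of convex sets, and so convex. This is
impossible, since $\cK'u$ has measure zero and lies in no affine hyperplane.
Together with \eqref{eq:hull}, this proves (iv).
\end{proof}

\begin{cor}\label{cor:main}
Let $n\ge2$, let $\Gamma$ be as in Theorem \ref{thm:main}, and put
\[
\cF_\Gamma:=\{\varphi\in C^{1,1}(\R^n):\partial^2\varphi(x)(v)=\Gamma(v)
\text{ for all }x\in\R^n,\ v\in\Sp\}.
\]
For every $u\in\Sp$, the least upper coefficient and the greatest lower
coefficient for $(\cF_\Gamma,u)$ are, respectively,
\[
\max\{\ip zu:z\in\Gamma(u)\}\quad\text{and}\quad\min\{\ip zu:z\in\Gamma(u)\}.
\]
\end{cor}

\begin{proof}
These numbers are an upper and a lower coefficient by Theorem \ref{thm:KKT}. By
Theorem \ref{thm:main}(i), $\varphi_A\in\cF_\Gamma$ and
$\varphi_A''(0;u)=\ip{Au}u$ for all $A\in\cA$. By Theorem \ref{thm:main}(ii), the
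two numbers are the supremum and the infimum of these values. Lemma
\ref{lem:test} finishes the argument.
\end{proof}

\begin{remark}
Take for $\cK$ the closed unit ball of $\Sym$, and let $\varepsilon<\frac12$.
Choose $A_\pm\in\cA$ within $\varepsilon$ of plus and minus the identity. Then
$\varphi_{A_+}$ has a strict local minimum at $0$, and $\varphi_{A_-}$ has a strict
local maximum there. Yet the two functions have the same limiting second-order
subdifferential at all points. Moreover, for every $u\in\Sp$, an entire component
of $\partial^2\varphi_{A_+}(0)(u)$ lies in $\{z:\ip zu<0\}$. So Theorem
\ref{thm:KKT}(i) becomes false if $\beta_\varphi$ is computed from the components
of the subdifferential itself instead of those of $Q_\varphi$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} fails for $n=1$. By Proposition \ref{prop:ray}(iii), the
sets $\partial^2\varphi(x)(\pm1)$ are then intervals at all but countably many
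points.
\end{remark}

%====================================================================
\section{Conclusion}\label{sec:con}
%====================================================================
The coefficients in the second-order KKT conditions of \cite{T} can be improved
when one of the sets $Q_\varphi(x;\pm u)$ has a gap (Theorem \ref{thm:KKT}). For
$n\ge2$, this improvement is the largest that these two sets permit (Theorem
\ref{thm:sharp}). The size and the connectedness of the subdifferential itself
guarantee no gain. For $n\ge2$, it can be strictly smaller than the symmetric one
and have arbitrarily small components at all points and in all unit directions,
while the coefficients of \cite{T} remain optimal (Theorem \ref{thm:main} and
Corollary \ref{cor:main}). We have not determined the best coefficients for an
arbitrary prescribed mapping $\partial^2\varphi(x)(\cdot)$.

\begin{thebibliography}{99}

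\bibitem{AT} D.T.V. An, N.V. Tuyen, On second-order optimality conditions for
$C^{1,1}$ optimization problems via Lagrangian functions, arXiv:2412.19557.

\bibitem{BFK} D. Bartl, M. Fabian, J. Kol\'a\v r, Clarke Jacobians, Bouligand
Jacobians, and compact connected sets of matrices, J. Math. Anal. Appl. 516
(2022).

\bibitem{BBW} D. Borwein, J.M. Borwein, X. Wang, Approximate subgradients and
coderivatives in $\R^n$, Set-Valued Anal. 4 (1996), 375--398.

\bibitem{BMW} J.M. Borwein, W.B. Moors, X. Wang, Generalized subdifferentials: a
Baire categorical approach, Trans. Amer. Math. Soc. 353 (2001), 3875--3893.

\bibitem{Cl} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York,
1983.

\bibitem{DDT} A. Daniilidis, R. Deville, S. Tapia-Garc\'ia, All convex bodies are
in the subdifferential of some everywhere differentiable locally Lipschitz
function, arXiv:2405.09206.

\bibitem{FL} M. Feng, S. Li, On second-order Fritz John type optimality
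conditions for a class of differentiable optimization problems, Appl. Anal. 99
(2020), 2594--2608.

\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized
Hessian matrix and second-order optimality conditions for problems with
$C^{1,1}$ data, Appl. Math. Optim. 11 (1984), 43--56.

\bibitem{HKT} N.Q. Huy, D.S. Kim, N.V. Tuyen, New second-order
Karush--Kuhn--Tucker optimality conditions for vector optimization, Appl. Math.
Optim. 79 (2019), 279--307.

\bibitem{HT} N.Q. Huy, N.V. Tuyen, New second-order optimality conditions for a
class of differentiable optimization problems, J. Optim. Theory Appl. 171 (2016),
27--44.

\bibitem{HJT} L.T.T. Huyen, L. Jiao, N.V. Tuyen, Second-order optimality
conditions for sparse differentiable optimization problems via limiting
second-order subdifferentials, arXiv:2606.01998.

\bibitem{K} G. Katriel, Are the approximate and the Clarke subgradients
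generically equal?, J. Math. Anal. Appl. 193 (1995), 588--593.

\bibitem{Mor} B.S. Mordukhovich, Variational Analysis and Generalized
Differentiation I: Basic Theory, Springer, Berlin, 2006.

\bibitem{P} D. Pokorn\'y, The approximate and the Clarke subdifferentials can be
different everywhere, J. Math. Anal. Appl. 347 (2008), 652--658.

\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer,
Berlin, 1998.

\bibitem{T} N.V. Tuyen, On second-order Karush--Kuhn--Tucker optimality
conditions for $C^{1,1}$ vector optimization problems, arXiv:2503.00927.

\end{thebibliography}
\end{document}
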